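\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bd}[1]{\mathbf{#1}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Stable Neuromorphic Sampling of Separated Sparse Signals within Logarithmic Factors of the Rate of Innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuromorphic encoder emits an event each time its input moves by a threshold $C$. Without noise, $2K+1$ events determine a periodic stream of $K$ Dirac impulses. The signal itself decides where the events fall, however, and their number alone does not ensure stability. In this paper, we determine how many events stable reconstruction requires, up to the power of a logarithm. We consider streams with arbitrary real amplitudes and spacing at least a constant times $1/N$. For $N\ge cK\log^8N$, one random bandpass kernel works, with high probability, for all such streams and all thresholds: whenever the encoder, started at zero input, emits at least $cK\log^9N$ events in a period, a convex program recovers the stream with an in-band error at most a constant times the root-mean-square noise at the events. The noise can be any continuous waveform bounded by $C/\log N$, and it may create, displace or delete events. A threshold computed from the in-band energy alone produces $\Theta(K\log^9N)$ events. Conversely, for large $N$ and $4\le K\le N/\log N$, no kernel of unit power, and no multichannel bank of such kernels, gives this guarantee with $K(\log N)^{1/100}$ events. We also show that the standard Dirichlet kernel requires, for some streams, either exponentially many events or exponentially small noise.
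\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{euromorphic} sampling replaces the clock of an analog-to-digital converter by a comparator. The encoder stores a reference level and stays silent until its input departs from that level by a prescribed amount. It then reports the time and the direction of the departure, which together form an \emph{event}, and updates the reference. Event cameras are built on this principle \cite{dvs}. Since the encoder needs no bias signal, it transmits nothing when nothing happens, and the natural measure of its cost is the number of events.

The same feature makes the encoder hard to analyze. In classical sampling, the designer secures stability by spreading the samples evenly or at random. A neuromorphic encoder leaves their placement to the signal and the noise.

\subsection{Sparse Sampling in the Presence of Noise}
We study $2\pi$-periodic signals given on one period by
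\begin{equation}\label{eq:model}
x=\sum_{k=0}^{K-1}a_k\delta_{\tau_k},\qquad a_k\in\bb R,\quad \tau_k\in\bb T=\bb R/2\pi\bb Z .
\end{equation}
Such a signal has a finite rate of innovation (FRI) of $2K$ parameters per period \cite{vmb}. It is filtered by a kernel $g$ before it reaches the encoder. A known pulse shape can be regarded as part of $g$.

Kamath and Seelamantula \cite{ks} proved that, with a suitable kernel, any $2K+1$ noiseless events and the initial value determine \eqref{eq:model}. They extended the analysis to banks of encoders and left noise and model mismatch for further research. The difficulty is visible in a radar scene with strong and weak targets. The events gather around the strong targets, and the weak ones must be found by extrapolating into the silent intervals. Lowering the threshold until the weak targets trigger events makes the cost grow with the dynamic range.

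We ask whether some kernel makes \emph{any} sufficiently long record of events stable, whatever the amplitudes are, and whether a record of length $O(K)$ can be enough.

\subsection{Related Literature}
Time encoding of FRI signals has been studied by Alexandru and Dragotti \cite{ad}, Kamath \emph{et al.} \cite{krs}, Naaman \emph{et al.} \cite{nme}, and Florescu \cite{florescu}. The guarantees in this line of work rely on a bias or reference signal that keeps the encoder firing, or on the pulses being strong enough to trigger their own measurements. Bernstein and Fernandez-Granda \cite{bfg} proved stable deconvolution from nonuniform samples when two samples lie near each impulse. Qiu and Xie \cite{qx} characterized stable multi-threshold sampling of bandlimited signals in terms of the realized event set. Their perturbation bounds assume a correspondence between clean and noisy events. Boufounos and Baraniuk \cite{bb} gave an algorithm for sparse recovery from zero crossings, and Fang \emph{et al.} \cite{fll} trained spiking networks for compressive sensing. We are not aware of an earlier stability guarantee for the encoder of \cite{ks} with a near-linear number of events and unrestricted amplitudes.

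Random convolution was analyzed as a compressive measurement by Romberg \cite{romberg} and by Krahmer \emph{et al.} \cite{kmr}. Its one-bit version was treated by Dirksen \emph{et al.} \cite{djr} and by Dirksen and Mendelson \cite{dm}. In these works, the sampling instants do not depend on the signal. Here they are selected by the signal, the kernel and the noise together, and they may lie far in the tail of the output distribution.

Several of our tools are borrowed. We use Maurey's empirical method as in Rudelson and Vershynin \cite{rv}, and we split a spectrum according to magnitude as in Bourgain \cite{bourgain} and Haviv and Regev \cite{hr}. The interpolating polynomials used for off-grid recovery follow Cand\`es and Fernandez-Granda \cite{cfg} and Tang \emph{et al.} \cite{tbr}. Our lower bound adapts to vector-valued sequences an argument on Walsh functions, which Gu\'edon \emph{et al.} \cite[Appendix]{gmpt} credit to Bourgain and Rodr\'iguez-Piazza. For small $K$, we use a volume argument of the kind in \cite{dipw}.

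\subsection{Contributions of this Paper}
Let $1/N$ be the order of the minimum spacing of the impulses, and let $c$ denote a large absolute constant. We first show that the choice of Fourier gains in the kernel, which is immaterial without noise, governs stability. With equal gains, as in \cite{ks}, some streams need exponentially many events or exponentially small noise (Proposition~\ref{prop:dirichlet}).

We then take a bandpass kernel with independent Gaussian gains. Assume that $N\ge cK\log^8N$, that the encoder starts at zero input, and that the noise is at most $1/\log N$ times the threshold. With high probability, every full-period record of at least $cK\log^9N$ events from a sparse signal detects every other sparse signal on a fixed fraction of its events (Proposition~\ref{prop:events}). This gives convex reconstruction with constant noise amplification and robustness to model mismatch (Proposition~\ref{prop:recovery}). These results are in Section~\ref{sec:kernel}.

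In Section~\ref{sec:multi}, we prove that a power of $\log N$ is unavoidable when $N$ is large and $4\le K\le N/\log N$, for all kernels of unit power and any number of channels (Proposition~\ref{prop:lower}). Thus the rate of innovation cannot be attained with bounded noise amplification in this range. Section~\ref{sec:prelim} collects the preliminaries.

\section{Mathematical Preliminaries}\label{sec:prelim}
We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities that hold up to absolute constants, and $a_+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$. For a function on $\bb T$, $\|\cdot\|_2$ is the root-mean-square (RMS) value, and subsets of $\bb T$ are measured by normalized Lebesgue measure. For a random variable, $\|X\|_{L^2}=(\bb E|X|^2)^{1/2}$. We put
\[
\lambda=\log N,\qquad D=2N+1,\qquad M=2\lceil N\lambda\rceil .
\]
Throughout, $N$ is larger than a suitable absolute constant. The hypotheses of each proposition ensure this.

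\subsection{Neuromorphic Sampling}
\begin{definition}[Neuromorphic encoder \cite{ks}]
Let $y$ be continuous on $[t_0,t_0+2\pi]$, and let $C>0$. The events of $y$ are the pairs $(t_m,p_m)$, $m=1,\dots,L$, given by
\[
t_m=\min\{t>t_{m-1}:|y(t)-y(t_{m-1})|=C\},\qquad p_m=\operatorname{sgn}\big(y(t_m)-y(t_{m-1})\big).
\]
\end{definition}
Thus $L$ counts all events in one period. The \emph{level} of the $m$th event is
\begin{equation}\label{eq:levels}
y_m=y(t_m)=y(t_0)+C\sum_{i=1}^mp_i .
\end{equation}
The \emph{reference} at time $t$ is $y(t_m)$ for the last $m\ge0$ with $t_m\le t$. It differs from $y(t)$ by less than $C$. This gives the \emph{restart property}: whenever $y(t)\in y(t_0)+C\bb Z$, the reference equals $y(t)$, and the encoder continues as though it had been started at $t$.

Signals are finite real measures on $\bb T$, with total variation $\|\cdot\|_{\TV}$. The input to the encoder is
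\[
y=g*x+w,\qquad (g*x)(t)=\int_{\bb T}g(t-\tau)\,\dd x(\tau),
\]
where the noise $w$ is continuous and may depend on $g$ and $x$. We assume no correspondence between the events of $y$ and those of $g*x$.

\subsection{Separated and Effectively Sparse Signals}
Let $\hat x_l=\int e^{-\jj lt}\dd x(t)$. For a sequence $v=(v_l)_{|l|\le N}$, put
\[
\|v\|^2=\frac1D\sum_l|v_l|^2,\qquad \|v\|_\infty=\max_l|v_l|,\qquad
\|v\|_{\cl A}=\min\{\|\mu\|_{\TV}:\hat\mu_l=v_l\text{ for }|l|\le N\},
\]
where $\mu$ ranges over complex measures. By the Hahn--Banach theorem, for any such $\mu$,
\begin{equation}\label{eq:dual}
\|v\|_{\cl A}=\sup\Big\{\Big|\int q\,\dd\mu\Big|:q\in\cl P_N,\ \|q\|_\infty\le1\Big\},
\end{equation}
where $\cl P_N$ is the space of trigonometric polynomials of degree at most $N$. Bernstein's inequality $\|q'\|_\infty\le N\|q\|_\infty$ then shows that multiplying $v_l$ by $l/N$ does not increase $\|v\|_{\cl A}$.

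We observe signals in the band $[M-N,M+N]$. Put $v(x)=(\hat x_{M+l})_{|l|\le N}$. These are the low-order coefficients of $\tilde x=e^{-\jj Mt}x$. We call $\|x\|=\|v(x)\|$ the \emph{in-band norm} and write $\|x\|_{\cl A}=\|v(x)\|_{\cl A}\le\|x\|_{\TV}$. The \emph{effectively $K$-sparse} signals form the set
\[
\cl S_K=\{x:\|x\|>0,\ \|x\|_{\cl A}\le\sqrt K\|x\|\}.
\]

A stream is \emph{separated} if its locations are at mutual distance at least $\Delta/N$ on $\bb T$, where $\Delta\ge2\pi$ is the absolute constant of Lemma~\ref{lem:interp} below. The Montgomery--Vaughan inequality \cite{mv} states that the sum of $|\hat x_l|^2$ over $D$ consecutive frequencies then lies between $(D-2\pi N/\Delta)\sum_k a_k^2$ and $(D+2\pi N/\Delta)\sum_k a_k^2$. Hence
\begin{equation}\label{eq:sieve}
\tfrac12\sum_ka_k^2\le\|x\|^2\le\tfrac32\sum_ka_k^2 .
\end{equation}
In particular, every nonzero separated stream of $K$ impulses belongs to $\cl S_{2K}$.

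\begin{lemma}[Interpolation; cf.\ \cite{cfg,tbr}]\label{lem:interp}
There is an absolute constant $\Delta\ge2\pi$ with the following property. Let $\{\tau_k\}$ be at most $K$ points at mutual distance at least $\Delta/N$, and put $d(t)=\min\{1,N\operatorname{dist}(t,\{\tau_k\})\}$.
\begin{enumerate}
\item If $|\alpha_k|,|\beta_k|\le1$, some $P\in\cl P_N$ satisfies $P(\tau_k)=\alpha_k$, $P'(\tau_k)=N\beta_k$, $\|P\|_\infty\lesssim1$ and $\|P\|_2^2\lesssim K/N$.
\item If $|\alpha_k|=1$ and $\beta_k=0$ for all $k$, this polynomial also satisfies $1-|P|\gtrsim d^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F\in\cl P_N$ be the Fej\'er kernel, normalized by $F(0)=1$. It satisfies $F\ge0$, $F'(0)=0$ and $-F''(0)\asymp N^2$. For $|t|\le\pi$ and $0\le i\le3$, we have $|F^{(i)}(t)|\lesssim N^i(1+N|t|)^{-2}$ and $1-F(t)\gtrsim\min\{1,N^2t^2\}$. Take
\[
P(t)=\sum_k\big[\alpha_k'F(t-\tau_k)+\beta_k'F'(t-\tau_k)/N\big].
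\]
The equations for $(P(\tau_k),P'(\tau_k)/N)$ have diagonal blocks $\operatorname{diag}(1,F''(0)/N^2)$ and off-diagonal absolute row sums $O(\Delta^{-2})$. For large $\Delta$, they have a solution with bounded entries. Then $|P|\lesssim1$ and the mean of $|P|$ is $O(K/N)$, which proves 1).

In case 2), $\alpha_k'-\alpha_k$ and $\beta'_k$ are $O(\Delta^{-2})$. On the arc of points nearest to $\tau_k$, the function $E=P-\alpha_kF(\cdot-\tau_k)$ therefore satisfies $|E|+N^{-2}|E''|\lesssim\Delta^{-2}$. It has a double zero at $\tau_k$, so $|E|\lesssim\Delta^{-2}d^2$ on that arc. The bound on $1-F$ gives 2) when $\Delta$ is large.
\end{proof}

\subsection{Concentration and Covering}
A standard complex Gaussian variable is circularly symmetric, and its squared modulus is exponential with mean one. Let $\xi$ be a vector of independent variables of this kind, and let $\Phi\ge0$ be $\beta$-Lipschitz. Gaussian concentration and the Poincar\'e inequality \cite{blm} give
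\begin{equation}\label{eq:conc}
\bb P\big\{\big|\Phi(\xi)-\|\Phi(\xi)\|_{L^2}\big|>\beta(1+a)\big\}\le2e^{-a^2},\qquad a>0 .
\end{equation}

We regard a pair of sequences as one sequence $V=(V_l)_{|l|\le N}$ in $\bb C^2$, with $\|V\|$ and $\|V\|_\infty$ defined as before. Let $\cl V$ be the set of pairs in which each member $v$ satisfies $\|v\|\le1$ and $\|v\|_{\cl A}\le\sqrt K$. Put $S=\lceil\frac12\log_2N\rceil$ and $\eta_s=2^{-s}\sqrt K$.

\begin{lemma}[Maurey's nets]\label{lem:nets}
For $0\le s\le S$, there is a set $\cl N_s$ with $\log|\cl N_s|\lesssim4^s\lambda^2$ such that each $V\in\cl V$ has an approximant $V^{(s)}\in\cl N_s$ with $\|V-V^{(s)}\|_\infty\le\eta_s$.
\end{lemma}
\begin{proof}
Each member of $V$ can be written as $v_l=\sqrt K\,\bb E[\chi e^{-\jj l\tau}]$ for a random pair $(\chi,\tau)$ with $|\chi|\le1$. By Hoeffding's inequality and a union bound over $l$, some average of $O(4^s\lambda)$ samples is within $\eta_s/4$ of $v$ in every coordinate. Rounding each $\chi$ and $\tau$ to a grid of mesh $N^{-2}$ adds an error $O(\sqrt K/N)\le\eta_s/4$. Each rounded sample has $N^{O(1)}$ possible values.
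\end{proof}

\section{Kernel-based Neuromorphic Sampling with Noise}\label{sec:kernel}

\subsection{Instability with Equal Gains}
Consider the Dirichlet kernel $g(t)=D^{-1/2}\sin(Dt/2)/\sin(t/2)$, which has $\|g\|_2=1$. For $N=K$, it is the periodized kernel of \cite{ks}, up to scale. Let $K$ be large, $N\ge K$ and $s=\lfloor K/13\rfloor$. Let $\beta$ be the largest odd multiple of $2\pi/D$ that does not exceed $\pi/K$. Then $\beta\ge\pi/(3K)$ and $s\beta\le1/4$. Put
\[
x=2^{-s}\sum_{k=0}^s\binom sk\delta_{k\beta},\qquad
(g*x)(t)=\frac{\sin(Dt/2)}{2^s\sqrt D}\sum_{k=0}^s(-1)^k\binom sk\csc\frac{t-k\beta}2 .
\]
The last sum is a finite difference of order $s$. For $5/4\le|t|\le\pi$, Cauchy's estimate on discs of radius $1/2$ bounds it by $O(\beta^s2^ss!)$. Thus $|(g*x)(t)|\lesssim4^{-s}$ there.

Let $h$ be the translate of $x$ by $2\pi N/D$. Then $|(g*h)(t)|\lesssim4^{-s}$ for $|t|\le7/4$. Choose a multiple $t_*$ of $2\pi/D$ in $[5/4,7/4]$. Both $g*x$ and $g*h$ vanish at $\pm t_*$, and we start the encoder at $-t_*$.

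The maximum of $g*x$ is at least $\sqrt D/(s+1)$. Hence, if $C\le3^{-s}$, there are at least $2^s$ events. If $C>3^{-s}$, compare the noiseless signal $x$ with the signal $x+\alpha h$ under the continuous noise $w=-\alpha(g*h)\bd 1_{[-t_*,t_*]}$. The two inputs agree up to time $t_*$, when the reference is zero. For small $\alpha$, both stay in $(-C,C)$ for the rest of the period. The events are therefore identical. Finally, $\|w\|_\infty\lesssim\alpha4^{-s}$, whereas the amplitude vector of $\alpha h$ has norm at least $\alpha/\sqrt{s+1}$. We have proved the following.

\begin{proposition}[Exponential instability of the Dirichlet kernel]\label{prop:dirichlet}
Let $K$ be sufficiently large, $N\ge K$ and $s=\lfloor K/13\rfloor$. There are positive streams $x$ and $h$, with at most $K$ impulses in total and spacing at least $1/K$, and a starting time at which $g*x$ vanishes, such that for every $C>0$ one of the following holds.
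\begin{enumerate}
\item The stream $x$ produces at least $2^s$ events.
\item For all small $\alpha>0$, the stream $x+\alpha h$ produces the same events as $x$ under a noise whose supremum is at most $2^{-s}$ times the norm of the amplitude vector of $\alpha h$.
\end{enumerate}
\end{proposition}

\subsection{A Dispersive Kernel}
The instability arises because a sparse signal can concentrate its filtered version in time. To prevent this, let $\xi_l$, $|l|\le N$, be independent standard complex Gaussian variables, and take
\begin{equation}\label{eq:kernel}
g(t)=\frac1{\sqrt D}\operatorname{Re}\sum_{|l|\le N}\xi_le^{\jj(M+l)t}.
\end{equation}
The kernel is drawn once and is known to the decoder. Except with probability $e^{-\Omega(N)}$, we have $|\xi|^2\le2D$, and hence $\|g\|_2\le1$. For a sequence $U$ in $\bb C$ or $\bb C^2$, define
\[
ZU(t)=\frac1{\sqrt D}\sum_{|l|\le N}\xi_lU_le^{\jj lt}.
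\]
Then $(g*x)(t)=\operatorname{Re}\big(e^{\jj Mt}z_x(t)\big)$, where $z_x=Zv(x)$ is the complex envelope.

Let $\Gamma_U$ denote $ZU(0)$ computed from an independent copy of $\xi$. For every fixed $t$, $ZU(t)$ has the law of $\Gamma_U$. By Parseval's identity, $\xi\mapsto ZU$ is Lipschitz with constant $\|U\|_\infty/\sqrt D$ for the norm $\|\cdot\|_2$. Moreover, $|\Gamma_U|$ is at most $\|U\|$ times the larger modulus of two standard complex Gaussian variables. Since $(a-b)_+^2\le(a^2-b^2)_+$ for $a,b\ge0$,
\begin{equation}\label{eq:tail}
\big\|(|\Gamma_U|-\sqrt\lambda\,\|U\|)_+\big\|_{L^2}\le\|U\|\sqrt{2/N}.
\end{equation}

The next lemma says that one realization of the kernel gives nearly Gaussian time statistics to all pairs of sparse signals. Because it compares square roots of averages, it remains informative for sets of measure as small as $K/N$, up to logarithmic factors.

\begin{lemma}[Uniform Gaussian statistics]\label{lem:stats}
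There is an absolute constant $c_1\ge1$ such that, with
\[
\delta=c_1\lambda^{-1/2},\qquad\theta=c_1\lambda^{7/2}\sqrt{K/N},
\]
the following holds for each $1$-Lipschitz function $\phi:\bb C^2\to\bb R$. With probability at least $1-N^{-2}$, all $V\in\cl V$ satisfy
\begin{equation}\label{eq:stats}
\|(\phi(ZV)-\delta)_+\|_2-\theta\ \le\ \|\phi(\Gamma_V)_+\|_{L^2}\ \le\ \|(\phi(ZV)+\delta)_+\|_2+\theta .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: splitting the spectrum.} Put $A=\lambda^{3/2}$, and fix approximants $V^{(s)}$ for each $V\in\cl V$ by Lemma~\ref{lem:nets}. For $s=1,\dots,S$, define
\begin{gather*}
\Lambda_s=\{l\notin\Lambda_1\cup\dots\cup\Lambda_{s-1}:|V_l^{(s)}|\ge A\eta_s\},\\
W_s=V^{(s)}\bd 1_{\Lambda_s},\qquad E_s=(V^{(s)}-V^{(s-1)})\bd 1_{\Lambda_1\cup\dots\cup\Lambda_{s-1}} .
\end{gather*}
These objects depend only on the \emph{prefix} $(V^{(0)},\dots,V^{(s)})$. As $V$ varies, there are at most $\exp(O(4^s\lambda^2))$ prefixes. Put $W=\sum_sW_s$ and $E_*=V-W-\sum_sE_s$.

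We have $\|V^{(0)}\|_\infty\le(1+\sqrt2)\eta_0<A\eta_0$. Hence every $l\in\Lambda_s$ satisfies $|V_l^{(s-1)}|<2A\eta_s$, and also $|V_l|\ge(A-1)\eta_s$. The sequence $E_*$ equals $V-V^{(S)}$ on $\bigcup_s\Lambda_s$. Elsewhere it equals $V$, and there $|V_l^{(S)}|<A\eta_S$. It follows that
\begin{equation}\label{eq:sizes}
\|W_s\|_\infty\le3A\eta_s,\qquad\|W\|\le3,\qquad\|E_s\|_\infty\le3\eta_s,\qquad\|E_*\|_\infty\le2A\sqrt{K/N}.
\end{equation}
Furthermore,
\[
\sum_s\|E_s\|^2\le\frac9D\sum_s\eta_s^2\sum_{i<s}|\Lambda_i|\le\frac3D\sum_i\eta_i^2|\Lambda_i|\le\frac{3\|V\|^2}{(A-1)^2}.
\]
By the Cauchy--Schwarz inequality, $\sum_s\|E_s\|\lesssim\sqrt S/A\lesssim1/\lambda$. We take $c_1$ large enough that $\sqrt\lambda\sum_s\|E_s\|\le\delta/2$.

\emph{Step 2: the remainder.} For a fixed prefix, $\|(|ZE_s|-\sqrt\lambda\|E_s\|)_+\|_2$ is a Lipschitz function of $\xi$ with constant $3\eta_s/\sqrt D$. Its $L^2$ norm is $O(\eta_s/\sqrt N)$ by \eqref{eq:tail}. Apply \eqref{eq:conc} with $a$ equal to a large multiple of $2^s\lambda$, and take a union bound over prefixes. Except with probability $\exp(-4^s\lambda^2)$, this quantity is
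\[
O(\eta_s2^s\lambda/\sqrt N)=O(\lambda\sqrt{K/N})
\]
for all prefixes. If $|\xi|^2\le2D$, we also have $\|ZE_*\|_2\le\sqrt2\|E_*\|_\infty$. Summing over $s$ gives the first of the bounds
\begin{equation}\label{eq:remainder}
|ZV-ZW|\le\delta/2+e,\qquad|\Gamma_V-\Gamma_W|\le\delta/2+e',
\end{equation}
where $e,e'\ge0$ and $\|e\|_2+\|e'\|_{L^2}\lesssim\lambda^2\sqrt{K/N}$. The second follows directly from \eqref{eq:tail} and \eqref{eq:sizes}.

\emph{Step 3: the main term.} Fix a nonnegative $1$-Lipschitz function $\psi$ on $\bb C^2$. Let $\gamma$ be an independent standard complex Gaussian vector in $\bb C^2$. For a $2\times2$ matrix $B$ and $0\le s\le S$, put
\[
\Phi_s(B)=\Big(\bb E_\gamma\big\|\psi\big(Z(W_1+\dots+W_s)+B\gamma\big)\big\|_2^2\Big)^{1/2}.
\]
Fix $s\ge1$, a prefix and $B$, and condition on $(\xi_l)_{l\notin\Lambda_s}$. Then $\Phi_s(B)$ is Lipschitz in the remaining variables, with constant $3A\eta_s/\sqrt D$. Denote its conditional $L^2$ norm by $\Psi_s(B)$.

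Both $\Phi_s(B)$ and $\Psi_s(B)$ are $1$-Lipschitz in $B$ for the Frobenius norm. The matrices of norm at most $3$ have a $1/N$-net of size $N^{O(1)}$. We apply \eqref{eq:conc} as in Step 2, with a union bound over the prefixes and this net. Except with probability $\exp(-4^s\lambda^2)$,
\begin{equation}\label{eq:increment}
|\Phi_s(B)-\Psi_s(B)|\lesssim A\lambda\sqrt{K/N}
\end{equation}
for all prefixes and all such matrices.

Given $V$, let $B_s$ be the positive square root of the covariance matrix of $\Gamma_{W_{s+1}+\dots+W_S}$. Its Frobenius norm is at most $\|W\|\le3$. The sets $\Lambda_i$ are disjoint. Thus, for each $t$, the vector $ZW_s(t)+B_s\gamma$ is circular Gaussian with covariance $B_{s-1}^2$ and is independent of the conditioning. Consequently $\Psi_s(B_s)=\Phi_{s-1}(B_{s-1})$. Since $\Phi_S(B_S)=\|\psi(ZW)\|_2$ and $\Phi_0(B_0)=\|\psi(\Gamma_W)\|_{L^2}$, summing \eqref{eq:increment} yields
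\begin{equation}\label{eq:main}
\big|\|\psi(ZW)\|_2-\|\psi(\Gamma_W)\|_{L^2}\big|\lesssim\lambda^{7/2}\sqrt{K/N}.
\end{equation}

\emph{Step 4: conclusion.} Use \eqref{eq:main} for $\psi_\pm=(\phi\pm\delta/2)_+$. By \eqref{eq:remainder},
\begin{align*}
(\phi(ZV)-\delta)_+&\le\psi_-(ZW)+e,&\psi_-(\Gamma_W)&\le\phi(\Gamma_V)_++e',\\
\phi(\Gamma_V)_+&\le\psi_+(\Gamma_W)+e',&\psi_+(ZW)&\le(\phi(ZV)+\delta)_++e .
\end{align*}
Taking norms proves \eqref{eq:stats} for large $c_1$. The failure probabilities add up to less than $N^{-2}$.
\end{proof}

\subsection{Number and Placement of the Events}
We now pass from time averages to events. Over two carrier cycles, the input is usually close to a sinusoid. A sinusoid that is large enough triggers events at several different phases, whatever the past of the encoder.

\begin{lemma}[Events of a near-sinusoid]\label{lem:cycle}
Let $y(t_0)=0$. Suppose that $|y(t)-R\sin(Mt+\alpha)|\le b$ on an interval $I$ of length $4\pi/M$, where $b\le R/20$ and $R-b\ge C$. Then, for every $\beta\in\bb R$, at least $R/(5C)$ events in the interior of $I$ satisfy $|\sin(Mt_m+\beta)|\ge1/20$.
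\end{lemma}
\begin{proof}
Put $n=\lfloor(R-b)/C\rfloor\ge(R-b)/(2C)$. The interior of $I$ contains an interval on which the phase $Mt+\alpha$ runs from $-\pi/2$ to $\pi/2$, modulo $2\pi$. The reference is at most $-nC$ at its start and at least $nC$ at its end. Hence it contains events at the levels $0,C,\dots,nC$. Their phases $\vartheta_0,\dots,\vartheta_n$ lie in $[-\arcsin(1/20),\pi/2]$ and satisfy $|R\sin\vartheta_i-iC|\le b$.

Pair $i$ with $i'=i+\lceil n/2\rceil$, for $0\le i<\lceil n/2\rceil$. Then
\[
\sin\vartheta_{i'}-\sin\vartheta_i\ge\frac{nC/2-2b}R\ge\frac{11}{80},
\]
so $\vartheta=\vartheta_{i'}-\vartheta_i\in[1/8,2]$. For every $a$, we have $\sin^2a+\sin^2(a+\vartheta)\ge1-|\cos\vartheta|>1/200$. One event in each pair therefore has the required property. The pairs are disjoint, and there are at least $n/2\ge R/(5C)$ of them.
\end{proof}

For the rest of this subsection, let $N\ge c_0K\lambda^8$, where $c_0$ is a large absolute constant. Let $x,h\in\cl S_K$, and let the encoder be driven by $y=g*x+w$, with
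\begin{equation}\label{eq:operating}
y(t_0)=0,\qquad\|w\|_\infty\le C/\log N .
\end{equation}
After scaling, $\|x\|=\|h\|=1$, and $V=(v(x),v(h))\in\cl V$. We assume that \eqref{eq:stats} holds for the following functions of $(z,\zeta)\in\bb C^2$, where $u\ge1$ and $u^2$ ranges over the integers in $[1,\lambda]$:
\[
\phi_0=|z|-\sqrt\lambda,\qquad
\phi_u^+=|z|-u+\frac{c_1+15}u,\qquad
\phi_u^-=\min\Big\{|z|-u-\frac{c_1+17}u,\ |\zeta|-\frac12,\ \frac1u\Big\}.
\]
This assumption concerns the kernel alone. Together with $\|g\|_2\le1$, it holds with probability at least $1-1/N$. Given $C$, we use
\[
u^2=\min\big\{\max\{\lfloor C^2\rfloor,1\},\lfloor\lambda\rfloor\big\}.
\]
Note that $\delta\le c_1/u$.

\subsubsection{Variation of the envelope}
Divide $(t_0,t_0+2\pi]$ into $M/2$ blocks of length $4\pi/M\le2\pi/(N\lambda)$. Let $o_x(t)$ be the integral of $|z_x'|$ over the block containing $t$. Apply the left inequality in \eqref{eq:stats}, with $\phi_0$, to the pair $\big((l\,v_l(x)/N)_l,0\big)\in\cl V$. With \eqref{eq:tail}, this gives $\|(|z_x'|/N-2\sqrt\lambda)_+\|_2\le2\theta$. Averaging over blocks does not increase the RMS value, so
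\begin{equation}\label{eq:osc}
o_x\le13/\sqrt\lambda+e_x,\qquad e_x\ge0,\qquad\|e_x\|_2\le4\pi\theta/\lambda .
\end{equation}
In particular, $\{o_x>14/\sqrt\lambda\}$ has measure at most $\theta^2$. The same holds for $h$.

\subsubsection{Total number of events}
Put $\varrho(t)=|z_x(t)|+o_x(t)$. On the block containing $t$, the function $g*x$ is bounded by $\varrho(t)$ and has variation at most $14\varrho(t)$. Between consecutive events, it changes by at least $C/2$. The block can contain an event at a nonzero level only if $\varrho(t)\ge C(1-1/\lambda)$, and it then contains at most $30\varrho(t)/C$ events. We claim that
\[
\varrho\,\bd 1\{\varrho\ge C(1-1/\lambda)\}\le u\,\big(u(\varrho-u)+2\big)_+^2 .
\]
If $C<1$, then $u=1$ and the right side is $(\varrho+1)^2$. If $C\ge1$, then $u\le C$, and the indicator forces $\varrho\ge u-1/u$. In that case $a=u(\varrho-u)+2\ge1$, and $\varrho=u+(a-2)/u\le ua^2$. This proves the claim.

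Every event at level zero directly follows an event at a nonzero level. Averaging over each block and summing therefore gives
\[
L\lesssim M\,\frac uC\,u^2\,\|(\varrho-u+2/u)_+\|_2^2 .
\]
By \eqref{eq:osc}, $(\varrho-u+2/u)_+\le(\phi_u^+(ZV)-\delta)_++e_x$. Also, $u(|z|-u)\le(|z|^2-u^2)/2$, and an exponential variable $X$ of mean one satisfies $\bb E(X-a)_+^2\le2e^{-a}$ for all real $a$. Hence $u^2\|\phi_u^+(\Gamma_V)_+\|_{L^2}^2\lesssim e^{-u^2}$. The left inequality in \eqref{eq:stats} now gives
\begin{equation}\label{eq:upper}
L\lesssim M\,\frac uC\,\big(e^{-u^2}+\lambda\theta^2\big).
\end{equation}

Put $\cl L=M\max\{1,1/C\}e^{-C^2}$, and suppose that $\max\{L,\cl L\}\ge c_0K\lambda^9$. For any prescribed absolute constant $c_2\ge1$, taking $c_0$ large ensures that
\begin{equation}\label{eq:regime}
e^{-u^2}\ge c_2\lambda\theta^2 .
\end{equation}
Indeed, $\lambda\theta^2=c_1^2K\lambda^8/N$. For $C<1$, \eqref{eq:regime} follows from $N\ge c_0K\lambda^8$. For $C\ge1$, it follows from \eqref{eq:upper}, from $\cl L\le Me^{-u^2}$, and from $M\lambda\theta^2\asymp K\lambda^9$. By \eqref{eq:regime}, $u^2<\lambda-1$, so that $u^2=\max\{\lfloor C^2\rfloor,1\}$. Therefore
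\begin{equation}\label{eq:count}
C\le u+1/u,\qquad L\lesssim M\,\frac uC\,e^{-u^2}\asymp\cl L .
\end{equation}

\subsubsection{Events that detect $h$}
Write $\Gamma_V=(z,\zeta)$. Both entries are standard complex Gaussian, and $\zeta$ is a multiple of $z$ plus an independent circular Gaussian variable. By Anderson's inequality \cite{anderson}, the Gaussian measure of a disc decreases as its centre moves away from the origin. Thus $\bb P\{|\zeta|\ge3/2\mid z\}$ is a nondecreasing function of $|z|$, and
\[
\bb P\Big\{|z|\ge u+\frac{c_1+18}u,\ |\zeta|\ge\frac32\Big\}\ge e^{-9/4}\,e^{-(u+(c_1+18)/u)^2}\gtrsim e^{-u^2}.
\]
Whenever these two inequalities hold, $\phi_u^-=1/u$. For large $c_2$, the right inequality in \eqref{eq:stats} and \eqref{eq:regime} give
\[
\|(\phi_u^-(ZV)+\delta)_+\|_2\gtrsim e^{-u^2/2}/u .
\]
The function on the left is at most $(1+c_1)/u$, so it is positive on a set of measure $\gtrsim e^{-u^2}$. Remove from this set the points where $o_x$ or $o_h$ exceeds $14/\sqrt\lambda$. By \eqref{eq:regime}, the remaining set still has measure $\gtrsim e^{-u^2}$. It therefore meets $\gtrsim Me^{-u^2}$ blocks.

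Choose one remaining point $t$ in each of these blocks. There, $R=|z_x(t)|>u+17/u$ and $|z_h(t)|\ge1/4$. On the block, $y$ differs from a sinusoid of frequency $M$ and amplitude $R$ by at most
\[
b=14/\sqrt\lambda+C/\lambda\le16/\sqrt\lambda\le16/u .
\]
Thus $R-b\ge C$ by \eqref{eq:count}, and $b\le R/20$. Likewise, $g*h$ differs by at most $14/\sqrt\lambda$ from a sinusoid of frequency $M$ and amplitude at least $1/4$. Lemma~\ref{lem:cycle} supplies at least $u/(5C)$ events in the block with
\[
|(g*h)(t_m)|\ge1/80-14/\sqrt\lambda\ge1/100 .
\]
In total there are $\gtrsim M(u/C)e^{-u^2}$ such events. Comparing this number with \eqref{eq:count} and undoing the scaling proves the following result.

\begin{proposition}[Every sufficiently long record is stable]\label{prop:events}
There are absolute constants $c_0,c_*>0$ such that the following holds for $N\ge3$ and $K\ge1$ with $N\ge c_0K\log^8N$. With probability at least $1-1/N$, the kernel \eqref{eq:kernel} satisfies $\|g\|_2\le1$ and has this property, for all $x\in\cl S_K$, all $C>0$, and all $w$ and $t_0$ satisfying \eqref{eq:operating}. Put
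\[
\cl L=M\max\{1,\|x\|/C\}\exp(-C^2/\|x\|^2).
\]
If either $L$ or $\cl L$ is at least $c_0K\log^9N$, then $L\asymp\cl L$, and
\begin{equation}\label{eq:smallball}
\#\big\{m:|(g*h)(t_m)|\ge\|h\|/100\big\}\ge c_*L\qquad\text{for every }h\in\cl S_K .
\end{equation}
\end{proposition}

The relation $L\asymp\cl L$ has the form of Rice's formula for the mean number of level crossings \cite{rice}. Here it holds for every effectively sparse signal with one realization of the kernel.

\subsection{Reconstruction of Pulse Streams}
Let $x=x_0+r$, where $x_0$ is a nonzero separated stream of at most $K$ impulses, and the real measure $r$ represents model mismatch. Assume \eqref{eq:operating} and
\begin{equation}\label{eq:mismatch}
\|r\|_{\TV}\le\sqrt K\|x\|,\qquad\frac1L\sum_{m=1}^Lw(t_m)^2\le\varepsilon^2 .
\end{equation}
The decoder computes the levels $y_m$ from \eqref{eq:levels} and returns a solution $\check x$ of the convex program
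\begin{equation}\label{eq:program}
\min_{\nu\text{ real}}\ \|\nu\|_{\TV}\quad\text{subject to}\quad\frac1L\sum_{m=1}^L\big|(g*\nu)(t_m)-y_m\big|^2\le\varepsilon^2 .
\end{equation}
The signal $x$ is feasible, and a minimizer exists by weak-$*$ compactness. As in \cite{cfg}, the dual problem is a finite semidefinite program. Put $h=\check x-x$. Since $x$ and $\check x$ are both feasible,
\begin{equation}\label{eq:tube}
\frac1L\sum_m|(g*h)(t_m)|^2\le4\varepsilon^2 .
\end{equation}

Apply Lemma~\ref{lem:interp} to the support of $x_0$. By Parseval's identity, each polynomial $P$ that it provides satisfies
\begin{equation}\label{eq:pairing}
\Big|\int P\,\dd\tilde\nu\Big|\le\sqrt D\,\|P\|_2\|\nu\|\lesssim\sqrt K\|\nu\|
\end{equation}
for every measure $\nu$. Choose $P_0$ from part 2) of the lemma so that $\int P_0\,\dd\tilde x_0=\|x_0\|_{\TV}$. Then
\[
\|x\|_{\cl A}\le\|x_0\|_{\TV}+\|r\|_{\TV}\le\Big|\int P_0\,\dd\tilde x\Big|+2\|r\|_{\TV}\lesssim\sqrt K\|x\| .
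\]
Hence $x\in\cl S_{c_3K}$ for an absolute constant $c_3$.

Next, $\|\check x\|_{\TV}\le\|x_0\|_{\TV}+\|r\|_{\TV}$ by minimality. Using $1-|P_0|\gtrsim d^2$, we obtain
\begin{equation}\label{eq:far}
\int d^2\,\dd|\check x|\lesssim\|\check x\|_{\TV}-\operatorname{Re}\int P_0\,\dd(\tilde x_0+\tilde r+\tilde h)\lesssim\|r\|_{\TV}+\sqrt K\|h\| .
\end{equation}
Let $q\in\cl P_N$ with $\|q\|_\infty\le1$, and let $P$ interpolate $q$ and $q'$ on the support of $x_0$. Bernstein's inequality gives $|q-P|\lesssim d^2$. Since $d$ vanishes on the support of $x_0$, \eqref{eq:pairing} and \eqref{eq:far} yield
\[
\Big|\int q\,\dd\tilde h\Big|\lesssim\Big|\int P\,\dd\tilde h\Big|+\int d^2\,\dd|\check x|+\|r\|_{\TV}\lesssim\sqrt K\|h\|+\|r\|_{\TV}.
\]
By \eqref{eq:dual}, $\|h\|_{\cl A}$ obeys the same bound. After enlarging $c_3$, either $\|h\|\le\|r\|_{\TV}/\sqrt K$ or $h\in\cl S_{c_3K}$. In the second case, Proposition~\ref{prop:events}, with $c_3K$ in place of $K$, and \eqref{eq:tube} give $\|h\|\lesssim\varepsilon$.

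If $r=0$ and $\varepsilon=0$, then $\|h\|=0$. In that case \eqref{eq:far} places $h$ on the support of $x_0$, and \eqref{eq:sieve} gives $h=0$. We arrive at the main reconstruction result.

\begin{proposition}[Stable reconstruction from $O(K\log^9N)$ events]\label{prop:recovery}
There is an absolute constant $c$ such that the following holds for $N\ge3$ and $K\ge1$ with $N\ge cK\log^8N$. With probability at least $1-1/N$, the kernel \eqref{eq:kernel} has this property. Let $x=x_0+r$, where $x_0$ is any nonzero separated stream of at most $K$ impulses. Let $C>0$, and assume \eqref{eq:operating} and \eqref{eq:mismatch}. If the encoder emits $L\ge cK\log^9N$ events, every solution of \eqref{eq:program} satisfies
\begin{equation}\label{eq:guarantee}
\|\check x-x\|\lesssim\varepsilon+\frac{\|r\|_{\TV}}{\sqrt K},\qquad
\int\min\{1,N\operatorname{dist}(t,\operatorname{supp}x_0)\}^2\,\dd|\check x|(t)\lesssim\sqrt K\,\varepsilon+\|r\|_{\TV}.
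\end{equation}
If $r=0$ and $\varepsilon=0$, then $\check x=x$. The same conclusions hold, with no assumption on $L$, for the threshold
\[
C=\|x\|\sqrt{\log\frac{M}{cK\log^9N}},
\]
which produces $L\asymp K\log^9N$ events.
\end{proposition}

The last assertion holds because this threshold gives $cK\lambda^9\le\cl L\le2cK\lambda^9$. The locations need not lie on a grid, and the amplitudes have no lower bound. An impulse far below the threshold is measured by the events that stronger impulses generate. For a stream of known pulses whose spectrum does not vanish in the band, one divides the gains of the physical filter by that spectrum, so that the overall response is \eqref{eq:kernel}.

\section{Limits of Multichannel Neuromorphic Sampling}\label{sec:multi}
We now show that no choice of kernel removes the logarithms, even in a single-input multi-output configuration. Consider any finite bank of encoders. Each channel has its own threshold, its own starting time, and its own continuous real kernel of RMS value at most one. This normalization fixes the scale on which noise is measured.

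Let $4\le K\le N/\lambda$ and $n=\lfloor K/2\rfloor$. Drive the bank, without noise, by the comb
\begin{equation}\label{eq:comb}
x=\sum_{i=0}^{n-1}\delta_{2\pi i/n}.
\end{equation}
Let $t_1,\dots,t_L$ be the event times of all channels, and let $g_m$ be the kernel of the channel that produced $t_m$. Suppose that $1\le L\le K\lambda^{1/100}$. Put
\[
\bd Gh=\frac1{\sqrt L}\big((g_m*h)(t_m)\big)_{m=1}^L,\qquad b(\tau)=|\bd G\delta_\tau|^2 .
\]
The mean of $b$ over $\bb T$ is at most one. We construct a nonzero stream $h$ of at most $n$ impulses, whose locations together with those of $x$ are separated, such that
\begin{equation}\label{eq:goal}
|\bd Gh|\le\lambda^{-1/100}\|h\| .
\end{equation}
We identify a stream with its amplitude vector, whose Euclidean and $\ell_1$ norms are $|h|$ and $|h|_1$. By \eqref{eq:sieve}, $|h|\asymp\|h\|$, so the conclusion does not depend on the band used by the kernels.

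\subsection{Streams with Many Impulses}
Suppose that $K\ge\sqrt N$. We need the following version of the Hilbert--Szemer\'edi cube lemma \cite{grs}.

\begin{lemma}[Monochromatic cubes]\label{lem:cube}
Partition $\bb Z_n$ into $\kappa$ classes, and let $n\ge3\cdot5^d(2\kappa)^{2^d}$. Then one class contains a set $\Omega$ of $2^d$ frequencies such that
\[
\frac1n\sum_{i\in\bb Z_n}\Big|2^{-d/2}\sum_{\omega\in\Omega}e^{2\pi\jj\omega i/n}\Big|\le\Big(\frac{23}{24}\Big)^d .
\]
\end{lemma}
\begin{proof}
We choose $q_1,\dots,q_d\in\bb Z_n$ that satisfy no nontrivial relation with coefficients in $\{0,\pm1,\pm2\}$. Starting with a largest class $X_0$, we put $X_{k+1}=X_k\cap(X_k-q_{k+1})$ and maintain the bound $|X_k|\ge2n(2\kappa)^{-2^k}$.

Given $q_1,\dots,q_k$, at most $3\cdot5^k\le|X_k|/2$ choices of $q_{k+1}$ would create a relation. Since $\sum_q|X_k\cap(X_k-q)|=|X_k|^2$, some other choice gives $|X_{k+1}|\ge|X_k|^2/(2n)$. This maintains the bound.

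Take $\omega_0\in X_d$, and let $\Omega$ consist of $\omega_0$ plus the subset sums of the $q_k$. These are $2^d$ distinct elements of $X_0$. The modulus in the statement equals $\prod_k\sqrt{1+\cos(2\pi q_ki/n)}$. For $|a|\le1$,
\[
\sqrt{1+a}=1+\frac a2-\frac{a^2}{2(1+\sqrt{1+a})^2}\le1+\frac a2-\frac{a^2}{12}.
\]
Each factor is thus bounded by a trigonometric polynomial of degree two in $2\pi q_ki/n$ with constant term $23/24$. Because there are no relations, the mean of the product of these polynomials is $(23/24)^d$.
\end{proof}

The input of each channel has period $2\pi/n$. By the restart property, so do its events. Hence $p=L/n$ is an integer with $1\le p\le3\lambda^{1/100}$, and $b$ has period $2\pi/n$.

Divide $[0,2\pi/n]$ into $2p+3$ equal intervals. In the second, the fourth, and so on, choose a point at which $b\le2p+3$. Repeat these $p+1$ points with period $2\pi/n$. The resulting $n(p+1)$ sites, together with the comb, have spacing at least $2\pi/(n(2p+3))\ge\Delta/N$.

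On streams supported at these sites, $\bd G$ is a real cyclic convolution with $p+1$ inputs and $p$ outputs. Its frequency response at each $\omega\in\bb Z_n$ is a $p\times(p+1)$ matrix, and so has a unit null vector $\bd v(\omega)\in\bb C^{p+1}$. Put
\[
d=\lfloor\tfrac12\log_2\lambda\rfloor,\qquad\rho=(23/24)^d\lesssim\lambda^{-3/100}.
\]
Partition the unit sphere of $\bb C^{p+1}$ into $\kappa\le(5/\rho)^{2p+2}$ sets of diameter at most $\rho$, and classify each $\omega$ by the set containing $\bd v(\omega)$. Lemma~\ref{lem:cube} applies, because $2^d\log(2\kappa)\lesssim\lambda^{0.51}\log\lambda$, whereas $\log n\gtrsim\lambda$. Define
\[
H(i)=2^{-d/2}\sum_{\omega\in\Omega}\bd v(\omega)e^{2\pi\jj\omega i/n},\qquad i\in\bb Z_n .
\]
Then $\bd GH=0$, and the mean of $|H(i)|^2$ is one. Replacing all the vectors $\bd v(\omega)$ by one of them changes $H$ by at most $\rho$ in RMS value. The mean of $|H(i)|$ is therefore at most $2\rho$. Consequently, the real or the imaginary part of $H$ is a real amplitude vector $U$ with
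\[
\bd GU=0,\qquad|U|^2\ge n/2,\qquad|U|_1\le2\rho n\sqrt{p+1}.
\]

It remains to make $U$ sparse. Draw a site $\tau$ with probability $|U_\tau|/|U|_1$, and form the impulse $|U|_1\operatorname{sgn}(U_\tau)\delta_\tau$. Its expectation is $U$. Let $h$ be the average of $n$ independent draws. Since $b\le2p+3$ at every site,
\[
\bb E\big(|h-U|^2+|\bd Gh|^2\big)\le(2p+4)\,|U|_1^2/n\lesssim\rho^2p^2n .
\]
As $\rho p\lesssim\lambda^{-2/100}$, some realization satisfies $|h|\gtrsim\sqrt n$ and $|\bd Gh|\lesssim\lambda^{-2/100}\sqrt n$. It has at most $n$ impulses, and \eqref{eq:goal} follows.

\subsection{Streams with Few Impulses}
Suppose that $K<\sqrt N$, and put $s=\lfloor n/2\rfloor\ge K/7$. Some grid of $\lfloor N/\Delta\rfloor$ equally spaced points has an average value of $b$ at most one. Discard its points with $b>2$ and those within $\Delta/N$ of the comb. At least one third of the grid remains. From it, form $s$ disjoint groups of at least $N^{2/5}$ points each.

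Let $H$ consist of one unit impulse in each group, with independent uniform locations and signs. Then $\bb E|\bd GH|^2\le2s$, so $|\bd GH|\le2\sqrt s$ with probability at least $1/2$. The ball of this radius in $\bb R^L$ can be partitioned into at most $(5\lambda)^L$ sets of diameter at most $2\sqrt s/\lambda$. By the Cauchy--Schwarz inequality, the images of two independent copies $H,H'$ lie in the same set with probability at least $\frac14(5\lambda)^{-L}$.

The two copies share their location in at least $s/2$ groups with probability at most $2^sN^{-s/5}$. This is the smaller probability, since $L\le7s\lambda^{1/100}$. Hence some realization of $h=H-H'$ satisfies $|h|^2\ge s$ and $|\bd Gh|\le2\sqrt s/\lambda$. It has at most $2s\le n$ impulses, and \eqref{eq:goal} follows again.

\subsection{A Lower Bound on the Number of Events}
Given $h$ as in \eqref{eq:goal}, feed the bank with $x+\alpha h$, and add the noise $-\alpha\,g*h$ in each channel, where $g$ is the kernel of that channel. The inputs, and hence the events, are those of the noiseless comb. The RMS value of the noise at the events is $\alpha|\bd Gh|$. If $L=0$, we take this value to be zero, and any impulse separated from the comb serves as $h$. This establishes the following result.

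\begin{proposition}[The rate of innovation is not stably attainable]\label{prop:lower}
Let $N$ be sufficiently large and $4\le K\le N/\log N$. Consider any finite bank of neuromorphic encoders with continuous real kernels of RMS value at most one, and with arbitrary thresholds and starting times. Suppose that the comb \eqref{eq:comb} produces at most $K(\log N)^{1/100}$ events in total. Then there is a stream $h\ne0$ such that, for every $\alpha>0$:
\begin{enumerate}
\item $x+\alpha h$ is a separated stream of at most $K$ impulses;
\item it produces exactly the events of $x$ under a continuous noise whose RMS value at the events is at most $\varepsilon=(\log N)^{-1/100}\|\alpha h\|$.
\end{enumerate}
Given these events and the bound $\varepsilon$, every decoder therefore has an error of at least $\frac12(\log N)^{1/100}\varepsilon$ for one of the two streams.
\end{proposition}

The supremum of this noise tends to zero with $\alpha$. The restriction on $\|w\|_\infty$ in \eqref{eq:operating} thus offers no protection, and the first bound in \eqref{eq:guarantee} cannot hold with $O(K)$ events.

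\section{Conclusions}
Without noise, $2K+1$ events determine $K$ impulses. For separated streams with arbitrary amplitudes and $N\ge cK\log^8N$, reconstruction with bounded amplification of the RMS noise at the events costs $K(\log N)^{\Theta(1)}$ events. The upper bound is attained by one random bandpass kernel and a convex program, for an encoder started at zero input and noise at most $C/\log N$. The lower bound holds for all kernels of unit power and all finite banks of encoders. Its source, when $K$ is large, is that a periodic signal forces a periodic sampling pattern. The Dirichlet kernel can be exponentially worse than the random one, although it keeps the events near the impulses, which the dispersive kernel does not.

Our constants are large and have not been optimized. The exact power of the logarithm, which lies between $1/100$ and $9$, remains open. So does the question of whether a lowpass kernel can replace the bandpass kernel, whose carrier exceeds its bandwidth by a factor of order $\log N$.

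\begin{thebibliography}{99}
\bibitem{dvs} P.~Lichtsteiner, C.~Posch, and T.~Delbruck, ``A $128\times128$ 120 dB 15 $\mu$s latency asynchronous temporal contrast vision sensor,'' \emph{IEEE J. Solid-State Circuits}, vol.~43, 2008.
\bibitem{vmb} M.~Vetterli, P.~Marziliano, and T.~Blu, ``Sampling signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~50, 2002.
\bibitem{ks} A.~J. Kamath and C.~S. Seelamantula, ``Neuromorphic sampling of sparse signals,'' arXiv:2310.15750, 2023.
\bibitem{ad} R.~Alexandru and P.~L. Dragotti, ``Reconstructing classes of non-bandlimited signals from time encoded information,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{krs} A.~J. Kamath, S.~Rudresh, and C.~S. Seelamantula, ``Time encoding of finite-rate-of-innovation signals,'' arXiv:2107.03344, 2021.
\bibitem{nme} H.~Naaman, S.~Mulleti, and Y.~C. Eldar, ``FRI-TEM: Time encoding sampling of finite-rate-of-innovation signals,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.
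\bibitem{florescu} D.~Florescu, ``A generalized approach for recovering time encoded signals with finite rate of innovation,'' arXiv:2309.10223, 2023.
\bibitem{bfg} B.~Bernstein and C.~Fernandez-Granda, ``Deconvolution of point sources: A sampling theorem and robustness guarantees,'' \emph{Comm. Pure Appl. Math.}, vol.~72, 2019.
\bibitem{qx} A.~Qiu and Q.~Xie, ``A nonuniform-sampling theory for static multi-threshold sampling,'' arXiv:2609.22180, 2026.
\bibitem{bb} P.~T. Boufounos and R.~G. Baraniuk, ``Reconstructing sparse signals from their zero crossings,'' in \emph{Proc. IEEE ICASSP}, 2008.
\bibitem{fll} Z.~Fang, Y.~Liu, and G.~Y. Li, ``Event-driven signal reconstruction through neuromorphic compressive sensing,'' arXiv:2609.28063, 2026.
\bibitem{romberg} J.~Romberg, ``Compressive sensing by random convolution,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\bibitem{kmr} F.~Krahmer, S.~Mendelson, and H.~Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.
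\bibitem{djr} S.~Dirksen, H.~C. Jung, and H.~Rauhut, ``One-bit compressed sensing with partial Gaussian circulant matrices,'' arXiv:1710.03287, 2017.
\bibitem{dm} S.~Dirksen and S.~Mendelson, ``Robust one-bit compressed sensing with partial circulant matrices,'' \emph{Ann. Appl. Probab.}, vol.~33, 2023.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
\bibitem{bourgain} J.~Bourgain, ``An improved estimate in the restricted isometry problem,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~2116, Springer, 2014.
\bibitem{hr} I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Proc. ACM--SIAM SODA}, 2016.
\bibitem{cfg} E.~J. Cand\`es and C.~Fernandez-Granda, ``Super-resolution from noisy data,'' \emph{J. Fourier Anal. Appl.}, vol.~19, 2013.
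\bibitem{tbr} G.~Tang, B.~N. Bhaskar, and B.~Recht, ``Near minimax line spectral estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{gmpt} O.~Gu\'edon, S.~Mendelson, A.~Pajor, and N.~Tomczak-Jaegermann, ``Majorizing measures and proportional subsets of bounded orthonormal systems,'' arXiv:0801.3556, 2008.
\bibitem{dipw} K.~Do Ba, P.~Indyk, E.~Price, and D.~P. Woodruff, ``Lower bounds for sparse recovery,'' in \emph{Proc. ACM--SIAM SODA}, 2010.
\bibitem{mv} H.~L. Montgomery and R.~C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc.} (2), vol.~8, 1974.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
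\bibitem{rice} S.~O. Rice, ``Mathematical analysis of random noise,'' \emph{Bell Syst. Tech. J.}, vol.~24, 1945.
\bibitem{grs} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer, \emph{Ramsey Theory}, 2nd ed. Wiley, 1990.
\end{thebibliography}

\end{document}
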